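\documentclass{article}
\usepackage{amsthm,geometry,amsmath,amssymb,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\biasPois}{\mathrm{bias}^{\mathrm{Pois}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The best possible remainder for the bias of the plug-in Shannon entropy estimator under regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For frequencies that vary regularly with tail index $\alpha\in(0,1)$, Hashino and Tsukuda showed that the absolute bias of the plug-in entropy estimator is asymptotic to $C_\alpha n^{\alpha-1}L(n)$.
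We determine how accurate a formula of this kind can be.
Let $h(n)$ be the largest $j$ for which the $j$th largest expected count is at least $j$, and put $\gamma=\alpha/(1+\alpha)$ and $\kappa_\alpha=\gamma^{-1}(2\pi\alpha)^{1-\gamma}\sin(\pi\gamma/2)$.
For every distribution in the model and every $\epsilon>0$, any approximation that is holomorphic, with power decay, in a sector wider than a half-plane errs by more than $e^{-(\kappa_\alpha+\epsilon)h(n)}$ infinitely often.
Conversely, for every analytic slowly varying function $L_0$, we construct a distribution whose absolute bias equals the single term $C_\alpha n^{\alpha-1}L_0(n)$ up to $e^{-(\kappa_\alpha-o(1))h(n)}$.
\end{abstract}

\section{Introduction}
The bias of the plug-in estimator of the Shannon entropy has long been described by asymptotic expansions; for finite support, see Miller~\cite{Miller} and Harris~\cite{Harris}.
For infinite support, Antos and Kontoyiannis~\cite{AK} found rates of convergence under polynomial tails, and Mesner~\cite{Mesner} obtained bias bounds of the same order for a related estimator.
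Hashino and Tsukuda~\cite{HT} identified the leading term $C_\alpha n^{\alpha-1}L(n)$ of the absolute bias in the regularly varying occupancy model of Karlin~\cite{Karlin} and Gnedin et al.~\cite{GHP}.
Their theorem gives no rate for the remainder.
This raises the question of how small the remainder can become if one may choose the distribution and add correction terms.

We answer this question for approximations that are analytic in the sample size, such as finite sums of terms $n^{-\beta}(\log n)^\mu$ with $\beta>0$.
The discreteness of the frequencies forces an error that no such formula removes.
When $L(n)\to c>0$, this error is at least
\[
\exp\{-(\kappa_\alpha+o(1))\,c^{1/(1+\alpha)}n^{\alpha/(1+\alpha)}\}
\]
along a subsequence, with an explicit constant $\kappa_\alpha$.
For a suitable distribution, the leading term alone attains this accuracy.
Thus both the exponent and the constant are sharp.
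The lower bound is in the spirit of the Erd\H{o}s--Fuchs theorem~\cite{EF}, which limits how closely an additive counting function can follow its main term.
We know of no earlier result of this type for entropy estimation or occupancy counts.

Several of our tools are classical.
The lower bound adapts the principle, proved through Jensen's formula, that a measure carried by a set of density $d$ has no spectral gap longer than $2\pi d$; see~\cite{Koosis,Polt}.
The construction combines Abel--Plana summation~\cite{Olver}, the truncated Laplace transforms of Gevrey asymptotics~\cite{Balser}, and a fixed point argument.
We pass to fixed sample sizes by the contour method of Jacquet and Szpankowski~\cite{JS}.

Section~\ref{sec:setting} describes the model and the class of approximations.
Section~\ref{sec:pois} gives exact formulas for the bias and a de-Poissonization lemma for very small remainders.
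Section~\ref{sec:main} contains the main results, and Section~\ref{sec:proof} contains the proofs.

\section{Setting}\label{sec:setting}
Let $\bm p=(p_j)_{j\ge1}$ be a probability distribution with $p_1\ge p_2\ge\cdots>0$.
Write $H(\bm p)=-\sum_jp_j\log p_j$ and $\vec\nu(x)=\#\{j:p_j\ge x\}$.
We work under the assumption of~\cite{HT}, which implies $H(\bm p)<\infty$.

\begin{ass}\label{ass:1}
$\vec\nu(x)=x^{-\alpha}L(x^{-1})$, where $\alpha\in(0,1)$ and $L$ is slowly varying.
\end{ass}

If $(X_{n,j})_{j\ge1}$ are the counts in $n$ independent draws from $\bm p$, put
\[
\hat H_n\coloneqq-\sum_{j\ge1}\frac{X_{n,j}}n\log\frac{X_{n,j}}n,
\qquad |\bias(n)|=H(\bm p)-\E[\hat H_n].
\]
We measure remainders on the scale
\[
h(t)\coloneqq\#\{j:tp_j\ge j\},
\]
the Hirsch index of the expected counts.
Set $\gamma\coloneqq\alpha/(1+\alpha)<1/2$.
With $h=h(t)$, we have $h\to\infty$, $h\le\sqrt t$ and $\vec\nu((h+1)/t)\le h\le\vec\nu(h/t)$.
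Under Assumption~\ref{ass:1}, it follows that
\begin{equation}\label{eq:scale}
\frac{\vec\nu(yh(t)/t)}{h(t)}\to y^{-\alpha}\qquad(t\to\infty)
\end{equation}
locally uniformly in $y>0$.
By asymptotic inversion \cite[Theorem~1.5.12]{BGT}, $h$ is regularly varying with index $\gamma$.
If $L(t)\to c>0$, then $h(t)\sim c^{1-\gamma}t^\gamma$.

For a function or a sequence $r$, define
\[
\rate(r)\coloneqq\limsup_{t\to\infty}\frac{\log|r(t)|}{h(t)}.
\]
Since $\gamma<1/2$, adding a term $O(e^{-c\sqrt t})$ with $c>0$ does not change the rate.

\begin{dfn}\label{dfn:adm}
A function $a$ is \emph{admissible} if, for some $t_0,\eta,\epsilon>0$, it is holomorphic and $O(|t|^{-\epsilon})$ on $\{|t|>t_0,\ |\arg t|<\pi/2+\eta\}$.

A function $L_0$ is \emph{analytic slowly varying} if it is holomorphic on some set $\{|t|>t_0,\ |\arg t|<\pi\}$, is positive on $(t_0,\infty)$, and satisfies $L_0(\lambda t)/L_0(t)\to1$ as $t\to+\infty$, locally uniformly in $\lambda\in\mathbb C\setminus(-\infty,0]$.
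\end{dfn}

Admissible functions include finite linear combinations of $t^{-\beta}(\log t)^\mu(\log\log t)^{\mu'}$ with $\beta>0$, convergent power series in $t^{-\beta}$ without constant term, and ratios such as $\Gamma(t+\alpha)/\Gamma(t+1)$.
If $L_0$ is analytic slowly varying, then $t^{\alpha-1}L_0(t)$ is admissible with any $\eta<\pi/2$.

\begin{rem}
Every $L$ in Assumption~\ref{ass:1} is asymptotic to an analytic slowly varying function, namely
$L_0(t)=\frac{\sin\pi\alpha}{\pi\alpha}t^{-\alpha}\sum_j\frac{tp_j}{1+tp_j}$.
Indeed, the sum evaluated at $\lambda t$ equals $\int_0^\infty\lambda(1+\lambda y)^{-2}\vec\nu(y/t)\,\dd y$, and the Potter bounds allow dominated convergence.
\end{rem}

\section{Poissonization}\label{sec:pois}
Let $P_y$ denote a Poisson variable with mean $y$, and put $\Psi(y)=\E[\log(P_y+1)]-\log y$.
The Poissonized estimator of~\cite{HT} replaces $n$ by $t$ and $X_{n,j}$ by independent Poisson counts with means $tp_j$.
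As shown there, its absolute bias is
\[
|\biasPois(t)|=\sum_{j\ge1}p_j\Psi(tp_j),
\]
and the leading constant is $C_\alpha=\int_0^\infty y^{-\alpha}(y\Psi(y))'\,\dd y$.

Define
\[
g(u)\coloneqq\begin{cases}\dfrac1u+\dfrac1{\log(1-u)}&(0<u<1),\\[2mm] 1/u&(u\ge1),\end{cases}
\qquad W(x)\coloneqq\sum_{j\ge1}g(x/p_j).
\]
Expanding $-u/\log(1-u)=\int_0^1(1-u)^z\,\dd z$ gives
\[
g(u)=\sum_{k\ge0}g_ku^k\quad(0<u\le1),\qquad g_k>0,\quad g_0=\tfrac12,\quad\sum_{k\ge0}g_k=1.
\]
This series defines $g$ on the closed unit disc, where $|g|\le1$.
For $0<\re s<1$,
\begin{equation}\label{eq:G}
G(s)\coloneqq\int_0^\infty u^{s-1}g(u)\,\dd u=\frac1{1-s}\sum_{k\ge0}\frac{(k+1)g_k}{s+k}.
\end{equation}

\begin{lem}\label{lem:exact}
We have $\Psi(y)=\int_0^\infty e^{-yu}g(u)\,\dd u$ and $C_\alpha=\alpha\Gamma(1-\alpha)G(\alpha)$.
If $H(\bm p)<\infty$, then $W$ is integrable on $(0,1)$, $W(x)=1/x$ for $x\ge1$, and
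\[
|\biasPois(t)|=\int_0^\infty e^{-tx}W(x)\,\dd x,\qquad
|\bias(n)|=\int_0^1(1-x)^{n-1}\{W(x)-g(x)\}\,\dd x.
\]
\end{lem}

The de-Poissonization bound $n^{-1}$ of~\cite{HT} is too coarse for our remainders.
We use the following lemma instead.

\begin{lem}\label{lem:depois}
Let Assumption~\ref{ass:1} hold, and let $f\in L^1(0,1)$.
Then the function $\int_0^1e^{-tx}f(x)\,\dd x$ and the sequence $\int_0^1(1-x)^{n-1}f(x)\,\dd x$ have the same rate.
\end{lem}

\section{Main results}\label{sec:main}
Put
\[
\kappa_\alpha\coloneqq\frac{(2\pi\alpha)^{1-\gamma}}{\gamma}\sin\frac{\pi\gamma}2.
\]
The first theorem is a lower bound that holds for each distribution in the model.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:1} hold, and let $a$ be admissible. Then
\[
\limsup_{n\to\infty}\frac{\log\big||\bias(n)|-a(n)\big|}{h(n)}\ge-\kappa_\alpha.
\]
The same holds for $|\biasPois(t)|-a(t)$ as $t\to\infty$.
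\end{thm}

The second theorem shows that the bound is attained without any correction term.

\begin{thm}\label{thm:upper}
Let $\alpha\in(0,1)$, and let $L_0$ be analytic slowly varying.
There is a distribution satisfying Assumption~\ref{ass:1} with $L\sim L_0$ for which
\[
\limsup_{n\to\infty}\frac{\log\big||\bias(n)|-C_\alpha n^{\alpha-1}L_0(n)\big|}{h(n)}=-\kappa_\alpha.
\]
There is also such a distribution for $|\biasPois(t)|-C_\alpha t^{\alpha-1}L_0(t)$ as $t\to\infty$.
\end{thm}

Taking $L_0$ constant gives the following statement about power laws.

\begin{cor}
Let $\alpha\in(0,1)$ and $c>0$.
Over all distributions with $\vec\nu(x)\sim cx^{-\alpha}$ as $x\to0$,
\[
\min_{\bm p}\ \limsup_{n\to\infty}\ n^{-\gamma}\log\big||\bias(n)|-cC_\alpha n^{\alpha-1}\big|=-\kappa_\alpha c^{1-\gamma}.
\]
\end{cor}

For $\alpha=1/2$, the optimal remainder is thus $\exp\{-(\frac32+o(1))(\pi c)^{2/3}n^{1/3}\}$.
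Table~\ref{tab} lists further values.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
\hline
$\alpha$&0.1&0.3&0.5&0.7&0.9\\ \hline
$\gamma$&0.091&0.231&0.333&0.412&0.474\\
$\kappa_\alpha$&1.026&2.502&3.218&3.498&3.559\\ \hline
\end{tabular}
\caption{Exponent and constant of the optimal remainder.}\label{tab}
\end{table}

\begin{rem}
The sector in Definition~\ref{dfn:adm} must extend beyond the right half-plane, because by Lemma~\ref{lem:exact} the bias itself is holomorphic in that half-plane.
Replacing $L$ by $L_0$ in Theorem~\ref{thm:upper} is also necessary.
By Lemma~\ref{lem:exact} and dominated convergence, the increments of $n|\bias(n)|$ tend to zero, whereas $n^\alpha L(n)=\vec\nu(1/n)$ has infinitely many integer jumps.
With $L$ itself, the remainder is therefore never $o(1/n)$.
\end{rem}

\begin{rem}
The zeta distribution simulated in~\cite{HT} is far from optimal.
Here $\vec\nu(x)=\lfloor cx^{-\alpha}\rfloor$ with $c=\zeta(1/\alpha)^{-\alpha}$.
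In the identity $W(x)=-\int_0^\infty\vec\nu(x/u)g'(u)\,\dd u$, the function $-g'$ is integrable with integral $1/2$, and the fractional part of $c(u/x)^\alpha$ averages to $1/2$ as $x\to0$.
Hence $W(x)-g(x)=c\alpha G(\alpha)x^{-\alpha}-3/4+o(1)$, and
\[
|\bias(n)|=cC_\alpha n^{\alpha-1}-\frac3{4n}+o(n^{-1}).
\]
For $\alpha=0.1$ and $n=10^5$, the second term lowers the coefficient of $cn^{\alpha-1}$ from $0.666$ to about $0.43$. The simulated value in~\cite{HT} is $0.402$.
\end{rem}

\section{Proofs}\label{sec:proof}
The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:exact}}
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Frullani's integral gives
\begin{equation}\label{eq:frullani}
\log(m+1)=\int_0^1\{1-(1-u)^m\}\{u^{-1}-g(u)\}\,\dd u\qquad(m\ge0).
\end{equation}
Put $m=P_y$ and take expectations.
Since $\int_0^1(1-e^{-yu})u^{-1}\dd u-\int_1^\infty e^{-yu}u^{-1}\dd u-\log y$ is constant, so is $\Psi(y)-\int_0^\infty e^{-yu}g(u)\,\dd u$.
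Both terms of this difference vanish as $y\to\infty$, which proves the formula for $\Psi$.
The formula for $|\biasPois(t)|$ follows by summation, and $C_\alpha=\alpha\int_0^\infty y^{-\alpha}\Psi(y)\,\dd y=\alpha\Gamma(1-\alpha)G(\alpha)$.

Clearly $W(x)=1/x$ for $x\ge1$.
From $\int_0^1g(x/p)\,\dd x=p\int_0^1g(x)\,\dd x-p\log p$, we see that $W$ is integrable on $(0,1)$ and $\int_0^1(W-g)\,\dd x=H(\bm p)$.

Let $B_p$ be binomial with parameters $n-1$ and $p$. By \eqref{eq:frullani},
\[
p\,\E[\log(B_p+1)]=\int_0^1\{1-(1-x)^{n-1}\}\{p/x-g(x/p)\}\,\dd x.
\]
For $p=1$, the left side is $\log n$. Therefore
\[
\E[\hat H_n]=\log n-\sum_jp_j\E[\log(B_{p_j}+1)]=\int_0^1\{1-(1-x)^{n-1}\}\{W(x)-g(x)\}\,\dd x.
\]
Subtracting this from $H(\bm p)$ gives the last formula.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:depois}}
We first show that smallness on the real axis extends into the complex plane.

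\begin{lem}\label{lem:PL}
Let Assumption~\ref{ass:1} hold.
Let $r$ be bounded and continuous on the closed first quadrant and holomorphic inside, with $r(t)=O(e^{-\kappa h(t)})$ for $t>0$, where $\kappa>0$.
For every $\epsilon>0$, all sufficiently large $T$, and all $\zeta$ in the quadrant,
\[
\frac{\log|r(T\zeta)|}{h(T)}\le-\kappa|\zeta|^\gamma\frac{\sin\{\gamma(\pi/2-\arg\zeta)\}}{\sin(\pi\gamma/2)}+\epsilon(1+\re\zeta).
\]
\end{lem}

\begin{proof}
Choose $M$ with $\kappa u^\gamma\le\epsilon u$ for $u\ge M$.
For large $T$, the inequality holds on $[M,\infty)$ and on the imaginary axis because $r$ is bounded.
It holds on $[0,M]$ because $h(Tu)/h(T)\to u^\gamma$ uniformly there.
The right side is harmonic.
Hence the left side minus the right side is subharmonic and at most $C(1+|\zeta|)$, and the Phragm\'en--Lindel\"of principle for a quadrant applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depois}]
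Put $r(t)=\int_0^1e^{-tx}f\,\dd x$ and $r_m=\int_0^1(1-x)^mf\,\dd x$, so that $e^tr(t)=\sum_mr_mt^m/m!$.
Both rates are at most zero, and shifting the index by one does not affect the rate.
Let $\kappa>0$, and let $\delta>0$ be small.

If $r_m=O(e^{-\kappa h(m)})$, the Poisson tail bound gives $|r(t)|\le Ce^{-\kappa h((1-\delta)t)}+Ce^{-ct}$.
Letting $\delta\to0$ shows that $\rate(r)\le-\kappa$.

Conversely, suppose that $r(t)=O(e^{-\kappa h(t)})$.
Cauchy's formula on $|t|=m$ and Stirling's formula give
\[
|r_m|\le C\sqrt m\,e^{-m}\max_{|t|=m}|e^tr(t)|.
\]
Since $|e^tr(t)|\le Ce^{\max\{\re t,0\}}$, the points with $|\arg t|\ge\delta$ contribute $O(e^{-cm})$.
For $|\arg t|\le\delta$, apply Lemma~\ref{lem:PL} with $T=m$ to $r(t)$ and $\overline{r(\bar t)}$.
Letting $\delta,\epsilon\to0$ shows that $(r_m)$ has rate at most $-\kappa$.
\end{proof}

\subsection{Two inversion lemmas}
The first lemma inverts the transform with kernel $g$.
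Write $DF(x)=-xF'(x)$.

\begin{lem}\label{lem:inv}
There are $\lambda_0\in(0,1)$ and a finite measure $\omega$ on $[\lambda_0,\infty)$ such that the operators
\[
JF(x)\coloneqq\int\!\!\int_x^\infty F(v)\Big(\frac xv\Big)^\lambda\frac{\dd v}v\,\omega(\dd\lambda),
\qquad\cN\coloneqq(1-D)(2-DJ)
\]
have the following properties.
\begin{enumerate}
\item[(i)] $\cN x^{-\alpha}=x^{-\alpha}/(\alpha G(\alpha))$.
\item[(ii)] If $F$ is smooth on $(0,\infty)$ and $D^iF(x)=O(\min\{x^{-\beta},x^{-1}\})$ for $0\le i\le3$ and some $\beta\in[0,1)$, then
$\int_0^\infty g(x/v)\,D\cN F(v)\,\dd v/v=F(x)$.
\item[(iii)] The function $Q\coloneqq D\cN e^{-x}$ satisfies
\begin{equation}\label{eq:cauchy}
\int_0^\infty Q(zt)\,|\biasPois(t)|\,\dd t=\sum_{j\ge1}\frac{p_j}{p_j+z}\qquad(z>0).
\end{equation}
It extends holomorphically to the Riemann surface of the logarithm, and
\begin{equation}\label{eq:Q}
|Q(y)|\le C(1+|y|)^3\times\begin{cases}e^{-\re y}&(|\arg y|\le\pi),\\ e^{|y|}&(|\arg y|\le2\pi).\end{cases}
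\end{equation}
\end{enumerate}
\end{lem}

For complex $x$, we take the inner integral in $JF$ along the circular arc from $x$ to $|x|$ and then along the real axis.
On this path $|(x/v)^\lambda|\le|x/v|^{\lambda_0}$.
Thus $JF$ continues holomorphically to any sector about the positive axis, truncated or not, to which $F$ does.

\begin{proof}
By \eqref{eq:G}, $s(1-s)G(s)=\frac12+\sum_{k\ge1}(k+1)g_k\,s/(s+k)$ is a complete Bernstein function.
Its reciprocal is therefore a Stieltjes function \cite[Theorems~6.2 and~7.3]{SSV}, that is, it has the form $b+\int(s+\lambda)^{-1}\mu(\dd\lambda)$ with $b\ge0$ and a measure $\mu$ on $[0,\infty)$.
The reciprocal is holomorphic near $s=0$, where it equals $2$.
So $\mu$ vanishes on some interval $[0,\lambda_0)$, the measure $\omega(\dd\lambda)=\mu(\dd\lambda)/\lambda$ is finite, and
\[
\frac1{sG(s)}=(1-s)\Big\{2-s\int\frac{\omega(\dd\lambda)}{s+\lambda}\Big\}.
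\]
Taking $s=\alpha$ proves (i).

The operator $J$ commutes with $D$ and preserves the bounds in (ii).
For $\beta<\re s<1$, the operators $D$ and $J$ multiply the Mellin transform $\int_0^\infty x^{s-1}F(x)\,\dd x$ by $s$ and by $\int(s+\lambda)^{-1}\omega(\dd\lambda)$, respectively.
Hence $D\cN$ multiplies it by $1/G(s)$, and (ii) follows from the uniqueness of Mellin transforms.

In particular, $Q$ has Mellin transform $\Gamma(s)/G(s)$.
So $\int_0^\infty Q(zt)\Psi(t)\,\dd t$ has Mellin transform $\Gamma(s)\Gamma(1-s)$ and equals $1/(1+z)$.
Scaling and summing give \eqref{eq:cauchy}.
Finally, $Q=q_1e^{-x}+J(q_2e^{-x})$ for polynomials $q_1,q_2$ of degree at most three.
On the path defining $J$ at $y$, we have $\re v\ge-|y|$, and also $\re v\ge\re y$ if $|\arg y|\le\pi$.
This gives \eqref{eq:Q}.
\end{proof}

\begin{lem}\label{lem:laplace}
Let $a$ be admissible with $\eta<\pi/2$ and $\epsilon<1$.
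There is a holomorphic function $A$ on $\{|\arg y|<\eta\}$ such that $A(y)=O(|y|^{\epsilon-1})$ as $y\to0$ in smaller sectors and, for every $y_0>0$,
\[
a(t)=\int_0^{y_0}e^{-ty}A(y)\,\dd y+O(e^{-ty_0})\qquad(t\to\infty).
\]
If $a(t)=C_\alpha t^{\alpha-1}L_0(t)$ with $L_0$ analytic slowly varying, then $A$ is real on $(0,\infty)$ and $A(y)\sim\alpha G(\alpha)y^{-\alpha}L_0(1/|y|)$ as $y\to0$, uniformly in smaller sectors.
\end{lem}

\begin{proof}
Put $A(y)=(2\pi i)^{-1}\int e^{\zeta y}a(\zeta)\,\dd\zeta$.
The contour is oriented upward and consists of the rays $\arg\zeta=\pm(\pi/2+\eta')$, $|\zeta|\ge t_1$, joined by an arc through $t_1$.
Here $t_1>t_0$ and $|\arg y|<\eta'<\eta$, and the integral does not depend on these choices.
Taking $t_1=1/|y|$ gives the bound.
For the particular $a$, the same choice gives the asymptotic formula, by dominated convergence and Hankel's formula $(2\pi i)^{-1}\int e^{\zeta y}\zeta^{\alpha-1}\dd\zeta=y^{-\alpha}/\Gamma(1-\alpha)$.
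Finally, for fixed $t_1$ and large $t$, Fubini's theorem and Cauchy's formula give
\[
\int_0^{y_0}e^{-ty}A(y)\,\dd y=\frac1{2\pi i}\int a(\zeta)\frac{1-e^{(\zeta-t)y_0}}{t-\zeta}\,\dd\zeta=a(t)+O(e^{-ty_0}).\qedhere
\]
\end{proof}

We can now treat the two sampling models together.
Given $a$, put
\[
U(x)\coloneqq\begin{cases}A(x)&\text{in the Poissonized model},\\ A(-\log(1-x))+g(x)&\text{in the fixed-sample model}.\end{cases}
\]
Fix a smooth real function $\chi$ that equals $1$ on $(0,1/4]$ and $0$ on $[1/2,\infty)$, and let $f=W-\chi U$.
By Lemmas~\ref{lem:exact} and~\ref{lem:laplace}, the error $|\biasPois(t)|-a(t)$ or $|\bias(n)|-a(n)$ equals $\int_0^1e^{-tx}f\,\dd x$ or $\int_0^1(1-x)^{n-1}f\,\dd x$, respectively, up to an exponentially small term.
By Lemma~\ref{lem:depois}, in either model the error has the same rate as
\begin{equation}\label{eq:R}
R(t)\coloneqq|\biasPois(t)|-\int_0^\infty e^{-tx}\chi(x)U(x)\,\dd x.
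\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
We show that if $R$ were too small, then the meromorphic function in \eqref{eq:cauchy} would be close to a holomorphic function on a circle enclosing many of its poles.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $R(t)=O(e^{-\kappa h(t)})$ as $t\to\infty$ for some $\kappa>\kappa_\alpha$.
Write $\kappa=\gamma^{-1}\Omega^{1-\gamma}\sin(\pi\gamma/2)$, so that $\Omega>2\pi\alpha$.
We let $T\to\infty$ and put $N=h(T)$.
Every power of $T$ is then $e^{o(N)}$.

\emph{Step 1: a bound in the quadrant.}
For small $x_0,\eta>0$, the function $U$ is holomorphic and $O(|x|^{\epsilon-1})$ on $\{0<|x|\le x_0,\ |\arg x|\le\eta\}$.
Define
\[
b(t)=\int_0^{x_0e^{-i\eta}}e^{-tx}U(x)\,\dd x,\qquad r(t)=\int_0^\infty e^{-tx}W(x)\,\dd x-b(t).
\]
The entire function $b$ is bounded for $0\le\arg t\le\pi/2+\eta$, and $r(t)=R(t)+O(e^{-ct})$ for $t>0$ by Cauchy's theorem.
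As $W(x)=1/x$ for $x\ge1$, the function $r$ extends continuously to the closed first quadrant without the origin, where it is $O(1+\log^+(1/|t|))$.

Apply Lemma~\ref{lem:PL} to $tr(t)/(1+t)$, and use $\sin(\gamma\theta)\ge\gamma\sin\theta$ on $[0,\pi/2]$.
Uniformly for $\zeta$ in the quadrant with $\re\zeta\le1$ and $|T\zeta|\ge1$, we obtain
\begin{equation}\label{eq:rbound}
\log|r(T\zeta)|\le-N(\Omega/|\zeta|)^{1-\gamma}\re\zeta+o(N).
\end{equation}

\emph{Step 2: removing a holomorphic part.}
Identity \eqref{eq:cauchy} extends to $\re z>0$.
For $-\pi/2<\arg z<-\eta$ and any $\rho>0$, the bound \eqref{eq:Q} allows us to turn the contours, which gives
\begin{equation}\label{eq:turn}
\sum_j\frac{p_j}{p_j+z}=I(z)+\Big(\int_0^{T\rho}+\int_{T\rho}^{T\rho+i\infty}\Big)Q(zt)r(t)\,\dd t.
\end{equation}
Here $I(z)=\int Q(zt)b(t)\,\dd t$ along the ray $\arg t=\pi/2+\eta$.
The function $I$ is holomorphic for $-\pi-\eta<\arg z<-\eta$ and is $O(1/|z|)$ in smaller sectors.
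By analytic continuation, \eqref{eq:turn} holds for $-\pi<\arg z<-\eta$.

Fix $\rho_0\in(0,1]$ with $(\Omega/\rho_0)^{1-\gamma}\ge3$.
Then fix $\delta\in(0,\sin(\eta/2))$ so small that $\Omega\delta/(1-\gamma)\le\rho_0$ and
\begin{equation}\label{eq:gap}
\Omega'\coloneqq\Omega\Big(1-\frac{2\delta}{1-\gamma}\Big)>\frac{2\pi\alpha}{(1-\delta)^2}.
\end{equation}
For $|w-1|\le\delta$, put $z=e^{-i\pi}wN/T$ and $w_j=p_jT/N$, and define
\[
M_T(w)\coloneqq\sum_j\frac{w_j}{w_j-w}-I(z)-\int_0^{T\rho_0}Q(zt)r(t)\,\dd t.
\]
The last two terms are holomorphic in $w$ on this disc.
By \eqref{eq:Q} and \eqref{eq:rbound},
\begin{equation}\label{eq:real}
|Q(zT\rho)r(T\rho)|\le e^{-N\rho+o(N)}\qquad(1/T\le\rho\le\rho_0).
\end{equation}
Since $\sum_jw_j=T/N$, it follows that, uniformly on the disc,
\begin{equation}\label{eq:crude}
|M_T(w)|\le e^{o(N)}/|\im w|.
\end{equation}

Now fix $w$ with $y=\im w>0$, and use \eqref{eq:turn} with $\rho=\Omega y/(1-\gamma)\le\rho_0$.
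This writes $M_T(w)$ as the integral over the vertical half-line minus the integral over $[T\rho,T\rho_0]$.
By \eqref{eq:real}, the latter has modulus at most $e^{-N\Omega y+o(N)}$.
At $t=T\zeta$ with $\zeta=\rho+i\xi$, the integrand has modulus at most $(1+\xi)^3e^{NE(\xi)+o(N)}$, where
\[
E(\xi)=(1+\delta)\rho-y\xi-\rho(\Omega/|\zeta|)^{1-\gamma}.
\]
By convexity, $(\Omega/|\zeta|)^{1-\gamma}\ge1-(1-\gamma)(|\zeta|/\Omega-1)$.
Together with $\xi\ge|\zeta|-\rho$ and $y\le\delta$, this gives
\[
E(\xi)\le2\delta\rho-\Omega y=-\Omega'y.
\]
For large $\xi$ we use $E(\xi)\le2\rho-y\xi$ instead.
We conclude that
\begin{equation}\label{eq:small}
\limsup_{T\to\infty}N^{-1}\log|M_T(w)|\le-\Omega'\im w\qquad(\im w>0).
\end{equation}

\emph{Step 3: counting the poles.}
On the circle $|w-1|=\delta$, the mean of $\log^+|M_T|$ is $o(N)$ by \eqref{eq:crude}.
The mean of $\log^-|M_T|$ is at least $(\Omega'\delta/\pi-o(1))N$ by \eqref{eq:small} and Fatou's lemma.
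Let $\theta\in(0,1)$ and $\varrho\in[\theta\delta/2,\theta\delta]$.
For $|w-1|=\varrho$, the Poisson--Jensen formula gives
\[
\log|M_T(w)|\le-\frac{1-\theta}{1+\theta}\,\frac{\Omega'\delta}\pi N+o(N)+S_T(\varrho),
\qquad
S_T(\varrho)=\sum_{|w_j-1|<\delta}\log\frac{(1+\theta)\delta}{\big|\varrho-|w_j-1|\big|}.
\]
The average of each summand over $\varrho$ is a continuous function of $w_j$.
By \eqref{eq:scale}, the counting measure of the $w_j$, divided by $N$, converges vaguely on $(0,\infty)$ to $\alpha v^{-\alpha-1}\dd v$.
So the average of $S_T/N$ over $\varrho$ has a limit as $T\to\infty$.
As $\theta\to0$, this limit tends to
\[
\int_{1-\delta}^{1+\delta}\alpha v^{-\alpha-1}\log\frac\delta{|v-1|}\,\dd v\le\frac{2\alpha\delta}{(1-\delta)^2}.
\]
By \eqref{eq:gap}, we can therefore fix a small $\theta$ and choose $\varrho_T\in[\theta\delta/2,\theta\delta]$ such that $M_T\to0$ uniformly on $|w-1|=\varrho_T$.
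On the other hand, the residue theorem and \eqref{eq:scale} give
\[
\frac1{2\pi i}\oint_{|w-1|=\varrho_T}M_T(w)\,\dd w=-\sum_{|w_j-1|<\varrho_T}w_j\to-\infty.
\]
This contradiction shows that $\rate(R)\ge-\kappa_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We place the frequencies where an analytic function $Y$ takes half-integer values.
This discretization changes the bias by an asymptotic series in $1/t$.
We cancel the whole series by perturbing $Y$.
Since the perturbation moves the frequencies again, it is found as a fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a(t)=C_\alpha t^{\alpha-1}L_0(t)$.
By Theorem~\ref{thm:lower}, it suffices to construct $\bm p$ with $L\sim L_0$ and $\rate(R)\le-\kappa_\alpha$, where $R$ is given by \eqref{eq:R}.
Put
\[
\theta_0=\frac\pi{2(1+\alpha)},\qquad\sigma=\sin\frac{\pi\gamma}2=\cos\theta_0=\sin(\alpha\theta_0)<\frac34.
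\]
Fix $\theta_1\in(\theta_0,\pi/2)$, let $S=\{|\arg x|<\theta_1\}$, and use Lemma~\ref{lem:laplace} with $\eta>\theta_1$.

\emph{Step 1: a family of distributions.}
Let $V=\cN(\chi U)$.
This function is real and smooth on $(0,\infty)$, vanishes on $[1/2,\infty)$, and continues holomorphically to the part of $S$ near the origin.
As $r\downarrow0$, we have $U(rx)/U(r)\to x^{-\alpha}$ locally uniformly on $S$, and $|\chi U|\le CU(r)$ on $[r,\infty)$.
Dominated convergence carries this limit through $J$, and Cauchy's formula carries it through $D$.
By Lemma~\ref{lem:inv}(i),
\begin{equation}\label{eq:V}
V(x)\sim x^{-\alpha}L_0(1/|x|),\qquad DV(x)\sim\alpha V(x)\qquad(x\to0,\ |\arg x|\le\theta_0).
\end{equation}

Let $\ell(x)=\min\{|x|^{\lambda_0/2},|x|^{-1}\}$.
Let $\cK$ be the set of holomorphic functions $F$ on $S$ that are real on $(0,\infty)$ and satisfy $|F|\le c_0\ell$.
It is convex, and compact for locally uniform convergence by Montel's theorem.
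We have $|JF|\le Cc_0\ell$ for $F\in\cK$.
By Cauchy's estimates, we can fix $c_0>0$ so that
\[
|\cN F(x)|+|D\cN F(x)|\le\ell(x)/4\qquad(F\in\cK,\ |\arg x|\le\theta_0).
\]
Put $Y=V+\cN F$.
Choose a small $x_0$, independent of $F$, such that $m=V(x_0)$ is a positive integer, $mx_0\le1/2$, and
\begin{equation}\label{eq:arg}
DY(x)\ne0,\quad|\arg DY(x)|\le\pi/4\qquad(0<|x|\le x_0,\ |\arg x|\le\theta_0).
\end{equation}
This is possible by \eqref{eq:V}, because $\alpha\theta_0<\pi/4$.
Then $Y$ decreases on $(0,x_0]$, and $|Y(x_0)-m|\le1/4$.

For $j>m$, define $p_j\in(0,x_0)$ by $Y(p_j)=j-\frac12$.
Then $p_j\le V^{-1}(j-1)$, and this bound is summable in $j$.
Taking $x_0$ small enough, we have $\sum_{j>m}p_j\le1/2$ for all $F\in\cK$.
Let $p_1=\dots=p_m$ share the remaining mass, so that $p_1\ge1/(2m)\ge x_0$.
The resulting distribution has $\vec\nu=V+O(1)$.
It therefore satisfies Assumption~\ref{ass:1} with $L\sim L_0$.

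\emph{Step 2: the discretization error.}
Let $\varphi_t(v)=v\Psi(tv)$.
By Lemma~\ref{lem:exact}, this function is holomorphic on $S$ and $O(|v|\log(1/|v|))$ near the origin.
Let $\mathcal C$ be the path from $x_0$ along a circular arc to $x_0e^{-i\theta_0}$, and then straight to $0$.
Since $\partial_\theta Y(re^{-i\theta})=iDY(re^{-i\theta})$, \eqref{eq:arg} gives
\begin{equation}\label{eq:cone}
\im Y(re^{-i\theta})>0,\qquad|\re Y(re^{-i\theta})-Y(r)|\le\im Y(re^{-i\theta})
\end{equation}
for $0<r\le x_0$ and $0<\theta\le\theta_0$.
Between $\mathcal C$ and its mirror image, the function $Y'/(1+e^{-2\pi iY})$ thus has poles exactly at the $p_j$ with $j>m$, each with residue $1/(2\pi i)$.
The residue theorem and the identity $(1+e^{-2\pi iY})^{-1}=1-(1+e^{2\pi iY})^{-1}$ give the Abel--Plana formula
\[
\sum_{j>m}\varphi_t(p_j)+\int_0^{x_0}\varphi_t(v)Y'(v)\,\dd v=-2\re\int_{\mathcal C}\frac{\varphi_t(v)Y'(v)}{1+e^{-2\pi iY(v)}}\,\dd v.
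\]
To justify this at the origin, close the contour along arcs $|v|=r$ with $Y(r)$ an integer.
By \eqref{eq:cone}, $Y$ stays away from the half-integers on these arcs, so their contribution is $O(rV(r)\log(1/r))\to0$.

Let $\Lambda_F$ be the sum of three complex measures: $-Y'\dd v/(1+e^{-2\pi iY})$ on $\mathcal C$, its conjugate on the mirror image of $\mathcal C$, and $m\delta_{p_1}+Y'\dd v$ on $[x_0,\infty)$.
The first two have total mass $\pi^{-1}\arg(1+e^{2\pi iY(x_0)})=Y(x_0)-m$, and the third has mass $m-Y(x_0)$.
Hence $\Lambda_F$ has total mass zero.

For $v>0$ we have $\varphi_t(v)=\int_0^\infty e^{-tx}g(x/v)\,\dd x$.
So Lemma~\ref{lem:inv}(ii) gives $-\int_0^\infty\varphi_tY'\,\dd v=\int_0^\infty e^{-tx}(\chi U+F)\,\dd x$.
Since $|\biasPois(t)|=\sum_j\varphi_t(p_j)$, we obtain
\begin{equation}\label{eq:RF}
R(t)=\int_0^\infty e^{-tx}F(x)\,\dd x+\int\Big\{\varphi_t(v)-\frac1{2t}\Big\}\Lambda_F(\dd v).
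\end{equation}

Define $\Xi(r)=2\pi\sigma V(r)$ for $r<x_0$ and $\Xi(r)=1/r$ for $r\ge x_0$.
By \eqref{eq:V}, $2\pi\im Y(re^{-i\theta_0})\sim\Xi(r)$ as $r\to0$, uniformly in $F$.
On the arc of $\mathcal C$, \eqref{eq:cone} keeps $Y$ uniformly away from the half-integers.
Moreover, $Y'(v)=O(v^{-2})$ as $v\to\infty$.
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:weight}
\sup_{F\in\cK}\int(1+|v|^{-1})\,e^{(1-\delta)\Xi(|v|)}\,|\Lambda_F|(\dd v)<\infty,
\end{equation}
and the densities have an integrable majorant, with this weight, that does not depend on $F$.

\emph{Step 3: an analytic substitute for $g(x/v)$.}
For $v\ne0$ in the support of $\Lambda_F$, write $r=|v|$ and $\tau=\alpha r\,\Xi(r)$.
Note that $\tau$ is bounded.
Define
\[
\Phi_v(x)\coloneqq\int_0^\tau e^{-u/x}\sum_{k\ge1}\frac{g_ku^{k-1}}{(k-1)!\,v^k}\,\dd u\qquad(x\in S).
\]
The series has modulus at most $r^{-1}e^{u/r}$.
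So $\Phi_v$ is holomorphic on all of $S$, and
\begin{equation}\label{eq:Phi}
|\Phi_v(x)|\le Cr^{-1}e^{\alpha\Xi(r)}\min\{|x|,1\}.
\end{equation}
For $0<x<r$, the same integral over $(0,\infty)$ equals $g(x/v)-\frac12$.
Therefore
\begin{align*}
|g(x/v)-\tfrac12-\Phi_v(x)|&\le3e^{\tau/r-\tau/x}&&(0<x\le3r/4),\\
|\Phi_v(x)|&\le(\tau/r)(1+e^{\tau/r-\tau/x})&&(x>0).
\end{align*}
Next, $\varphi_t(v)$ is the integral of $e^{-tx}g(x/v)$ along the ray through $v$.
Replace the segment $[0,v]$ of this ray by the two segments $[0,3r/4]$ and $[3r/4,v]$.
Beyond the point $3r/4$, we have $\re x\ge\sigma r$ on the new path.
Hence, for $t\ge2$,
\[
\varphi_t(v)=\int_0^{3r/4}e^{-tx}g(x/v)\,\dd x+O(e^{-\sigma tr}).
\]
Combining these bounds with $\int_0^\infty e^{-tx-\tau/x}\dd x\le e^{-2\sqrt{\tau(t-1)}}$ gives
\begin{equation}\label{eq:approx}
\Big|\varphi_t(v)-\frac1{2t}-\int_0^\infty e^{-tx}\Phi_v(x)\,\dd x\Big|
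\le C(1+r^{-1})\Big(e^{-\sigma tr}+e^{\alpha\Xi(r)-2\sqrt{\alpha\Xi(r)(t-1)r}}\Big).
\end{equation}

\emph{Step 4: the fixed point.}
For $\epsilon\in(0,1)$, define
\[
\mathcal TF(x)\coloneqq-(1-e^{-\epsilon/x})\int\Phi_v(x)\,\Lambda_F(\dd v).
\]
This function is holomorphic on $S$, and real on $(0,\infty)$ by symmetry.
By \eqref{eq:weight} and \eqref{eq:Phi},
\[
|\mathcal TF(x)|\le C\min\{1,\epsilon/|x|\}\min\{|x|,1\}\le C\epsilon^{1-\lambda_0/2}\ell(x),
\]
where $C$ depends on neither $F$ nor $\epsilon$.
Fix $\epsilon$ so small that $\mathcal T$ maps $\cK$ into itself.

If $F_i\to F$ in $\cK$, then the corresponding $Y$, $Y'$ and $p_j$ converge pointwise; for $j\le m$ this uses the summable bound of Step~1.
Dominated convergence gives $\mathcal TF_i\to\mathcal TF$ pointwise, and hence locally uniformly.
Thus $\mathcal T$ is continuous.
By the Schauder--Tychonoff theorem, it has a fixed point $F$.
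From now on, $\bm p$ is the distribution belonging to this $F$.

\emph{Step 5: the remainder.}
Substitute $F=\mathcal TF$ in \eqref{eq:RF}.
The term containing $e^{-\epsilon/x}$ contributes $O(e^{-c\sqrt t})$.
For $0<\delta<1-\alpha$, \eqref{eq:weight} and \eqref{eq:approx} then give
\[
|R(t)|\le Ce^{-c\sqrt t}+C_\delta\exp\Big(-\inf_{r>0}\min\{E_1(r),E_2(r)\}\Big),
\]
where
\[
E_1(r)=(1-\delta)\Xi(r)+\sigma tr,\qquad
E_2(r)=(1-\alpha-\delta)\Xi(r)+2\sqrt{\alpha\Xi(r)(t-1)r}.
\]
For $r\ge x_0$, both are at least $c\sqrt t$.
For $r<x_0$, write $r=yh(t)/t$.
By \eqref{eq:scale}, $\Xi(r)/h(t)\to\xi\coloneqq2\pi\sigma y^{-\alpha}$ locally uniformly in $y$.
By the Potter bounds \cite[Theorem~1.5.6]{BGT}, both $E_i(r)/h(t)$ exceed $\kappa_\alpha$ for large $t$ when $y$ lies outside a suitable compact subset of $(0,\infty)$.
On that compact set, the weighted arithmetic--geometric mean inequality gives
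\begin{align*}
\xi+\sigma y&\ge(1+\alpha)\xi^{1-\gamma}(\sigma y/\alpha)^\gamma=\kappa_\alpha,\\
(1-\alpha)\xi+2\sqrt{\alpha\xi y}&\ge(1+\alpha)\xi^{1-\gamma}(y/\alpha)^\gamma=\sigma^{-\gamma}\kappa_\alpha>\kappa_\alpha.
\end{align*}
Therefore $\rate(R)\le-\{1-\delta/(1-\alpha)\}\kappa_\alpha$.
Letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} Antos, A., Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Structures Algorithms} \textbf{19}, 163--193.
\bibitem{Balser} Balser, W. (2000). \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}. Springer.
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{EF} Erd\H{o}s, P., Fuchs, W.H.J. (1956). On a problem of additive number theory. \emph{J. London Math. Soc.} \textbf{31}, 67--73.
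\bibitem{GHP} Gnedin, A., Hansen, B., Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} \textbf{4}, 146--171.
\bibitem{Harris} Harris, B. (1975). The statistical estimation of entropy in the non-parametric case. In \emph{Topics in Information Theory}, 323--355. North-Holland.
\bibitem{HT} Hashino, T., Tsukuda, K. (2026). Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721.
\bibitem{JS} Jacquet, P., Szpankowski, W. (1998). Analytical depoissonization and its applications. \emph{Theoret. Comput. Sci.} \textbf{201}, 1--62.
\bibitem{Karlin} Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} \textbf{17}, 373--401.
\bibitem{Koosis} Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
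\bibitem{Mesner} Mesner, O.C. (2025). The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.
\bibitem{Miller} Miller, G.A. (1955). Note on the bias of information estimates. In \emph{Information Theory in Psychology}, 95--100. Free Press.
\bibitem{Olver} Olver, F.W.J. (1974). \emph{Asymptotics and Special Functions}. Academic Press.
\bibitem{Polt} Poltoratski, A. (2012). Spectral gaps for sets and measures. \emph{Acta Math.} \textbf{208}, 151--209.
\bibitem{SSV} Schilling, R.L., Song, R., Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\end{thebibliography}

\end{document}
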